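# A Limit Law for the Exactness Threshold of Linear 1-Norm Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear 1-norm support vector machine can be solved exactly by minimizing an unconstrained penalty function, provided that a parameter $\epsilon$ does not exceed an unknown threshold $\bar\epsilon$. We determine this threshold for $m$ independent training points. We assume continuous class densities with exponential tails, and a nondegenerate population solution that selects a fixed number of features. If $\nu$ is the error weight, then $m\bar\epsilon/\nu$ converges in distribution to the time at which an explicit random ray leaves a cube. Consequently, at any exact $\epsilon$, the generalized Newton method with Hessian shift $\delta$, started from zero, needs a number of iterations of order at least $\delta m$. We also analyze the rule that halves a small $\epsilon$ until two consecutive classifiers agree. The expected number of false agreements along the halving sequence is asymptotically one, up to an error exponentially small in the number of selected features. Under a balance condition, satisfied by mirror-image classes, the limit is exactly one and the rule returns an inexact classifier with asymptotic probability at least $3/10$.

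## 1. Introduction

Mangasarian (2006) showed that the 1-norm support vector machine (SVM), ordinarily posed as a linear program, can be solved by one unconstrained minimization of a convex differentiable function. This function contains a parameter $\epsilon$, and it yields an exact classifier when $\epsilon$ is at most a threshold $\bar\epsilon$. That paper chooses $\epsilon$ by trial, reducing it until two consecutive values give the same classifier. We ask how $\bar\epsilon$ is distributed when the training set is a random sample. The answer also tells us what exactness costs and how often the trial is misled.

Such thresholds go back to Mangasarian and Meyer (1979). Friedlander and Tseng (2007) and González-Sanz and Nutz (2024) characterize them deterministically. Friedlander et al. (2025) give average-case bounds, and Friedlander (2026) obtains an exponential limit law for the assignment problem and some other 0/1 polytopes. Those probabilistic results fix the polytope and take a Gaussian cost. For an SVM the cost is fixed and the polyhedron is random, and we know of no earlier limit law in that setting. The comparison of consecutive solutions derives from Lucidi (1987). His criterion has additional hypotheses, and our results concern only the bare comparison.

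Our method of summing over bases comes from quantile regression (Koenker and Bassett, 1978; Portnoy, 2012). In particular, the squared-determinant law for interpolated observations is due in that setting to Knight (2008). The population Hessian of the hinge loss was studied by Koo et al. (2008).

Section 2 gives two facts valid for all data. Section 3 introduces the random model, Assumptions (A1)–(A4), and counts the vertices near its solution. Section 4 derives the limit law and the iteration bound in that model. Section 5 treats the comparison rule, and Section 6 concludes. All results are for the linear kernel and exact arithmetic.

Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, and $x_+$ is the componentwise positive part of $x$. The Euclidean and spectral norms are written $\|\cdot\|$. We write $1(\cdot)$ for an indicator, $\Rightarrow$ for convergence in distribution, and $K:=[0,1]^p$. The set $\Lambda:=R^{p-1}\times\mathbb Z$ carries the product, denoted vol, of Lebesgue and counting measure. Positive constants $c,C$ do not depend on $m$ and may change from line to line. Limits are as $m\to\infty$ unless stated otherwise.

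## 2. The Penalty Problem for Arbitrary Data

Let the rows of $A\in R^{m\times n}$ be the training points, and let the diagonal matrix $D$ hold their labels $d_i=\pm1$. The 1-norm SVM is:

$$\min_{(w,\gamma,y)}\ \nu e'y+\|w\|_1\quad\text{s.t.}\quad D(Aw-e\gamma)+y\ge e,\ \ y\ge0. \tag{1}$$

Mangasarian (2006, Proposition 2) minimizes over $u\in R^m$ the function:

$$f(u)=-\epsilon e'u+\tfrac12\big(\|(A'Du-e)_+\|^2+\|(-A'Du-e)_+\|^2+(e'Du)^2+\|(u-\nu e)_+\|^2+\|(-u)_+\|^2\big), \tag{2}$$

and sets:

$$w=\tfrac1\epsilon\big((A'Du-e)_+-(-A'Du-e)_+\big),\quad \gamma=-\tfrac1\epsilon e'Du,\quad y=\tfrac1\epsilon(u-\nu e)_+. \tag{3}$$

He proves that a minimizer exists for every $\epsilon>0$, and that (3) solves (1) for all small $\epsilon$. Put $z:=(w,\gamma)$, $a_i:=d_i(A_i',-1)$, $r_i(z):=1-a_i'z$, and:

$$F(z):=\sum_i r_i(z)_++\frac1\nu\|w\|_1,\qquad Q(z):=\frac1{2m}\Big(\|z\|^2+\sum_i r_i(z)^2\Big).$$

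Problem (1) amounts to minimizing $F$, while $Q$ is a proximal SVM objective (Fung and Mangasarian, 2001). For $t>0$ let $z(t)$ minimize $F+tQ$. Let $z(0)$ minimize $Q$ among the minimizers of $F$. The following description is implicit in Mangasarian's proof.

**Proposition 1 The Path in $\epsilon$** *If $u$ minimizes (2), then (3) gives $z=z(m\epsilon/\nu)$ and $y=r(z)_+$. Each set $\{t\ge0: z(t)=z\}$ is an interval. Hence there is a $\bar t\in(0,\infty]$ such that (3) solves (1) if and only if $\epsilon\le\bar\epsilon:=\nu\bar t/m$.*

**Proof** The equation $\nabla f(u)=0$ reads $\epsilon r(z)=(u-\nu e)_+-(-u)_+$. So $y=r_+$, and $\xi_i:=(u_i-\epsilon r_i)/\nu$ is a subgradient of $(\cdot)_+$ at $r_i$. By (3), $\sum u_ia_i=\epsilon z+(s,0)$ with $s\in\partial\|w\|_1$. Therefore:

$$0=-\sum\xi_ia_i+\frac1\nu(s,0)+\frac\epsilon\nu\Big(z-\sum r_ia_i\Big)\in\partial F(z)+\frac{m\epsilon}\nu\nabla Q(z).$$

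The set of $t\ge 0$ with $-t\nabla Q(z)\in\partial F(z)$ is a closed interval, because $\partial F(z)$ is closed and convex. Finally, if $z(t)$ minimizes $F$, then $z(t)=z(0)$. □

One might avoid the threshold by taking $\epsilon$ very small, but this has a cost. The generalized Newton method of Mangasarian (2006, Algorithm 3) is:

$$u^{i+1}=u^i+\alpha_i\Delta^i,\qquad \Delta^i=-(\partial^2f(u^i)+\delta I)^{-1}\nabla f(u^i). \tag{4}$$

Here $\delta>0$, the generalized Hessian $\partial^2f$ is positive semidefinite, and $\alpha_i\in(0,1]$ satisfies $f(u^i)-f(u^{i+1})\ge-\frac{\alpha_i}4\nabla f(u^i)'\Delta^i$.

**Proposition 2 Speed of the Newton Iterates** *If $u^0=0$, then $\|u^i\|\le4i\epsilon\sqrt m/\delta$. If (3), evaluated at $u^i$, gives a vector $y$ with $k$ positive components, then $i\ge\frac{\delta\nu}{4\epsilon}\sqrt{k/m}$.*

**Proof** Step $j$ decreases $f$ by at least $\frac\delta4\|u^{j+1}-u^j\|^2$. Since $f(0)=0$ and $f(u)\ge-\epsilon e'u$:

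$$\frac{\delta}{4i}\|u^i\|^2\le\frac\delta4\sum_{j<i}\|u^{j+1}-u^j\|^2\le-f(u^i)\le\epsilon\sqrt m\,\|u^i\|.$$

If $y$ has $k$ positive components, then $\|u^i\|\ge\nu\sqrt k$. □

## 3. Counting Vertices for Random Data

From now on the labelled points are independent and identically distributed. We single out $p-1\ge1$ features, collected in a vector $x$. We write $a:=d(x,-1)\in R^p$, and call any remaining features $\tilde x_j$. The following assumptions hold throughout.

**(A1)** $1/\nu=\lambda m+O(1)$ for some $\lambda\ge0$. The law of $(x,d)$ does not depend on $m$. It has continuous densities $\rho_d(x)\le Ce^{-c\|x\|}$, $d=\pm1$, of combined mass one.

**(A2)** There is a $z^*=(w^*,\gamma^*)\in R^p$, with no zero component in $w^*$, such that $E[a\,1(a'z^*<1)]=\lambda\sigma$, where $\sigma:=(\operatorname{sign}w^*,0)$. For each $d$, the density $\rho_d$ is positive somewhere on the bounding plane $x'w^*=\gamma^*+d$.

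**(A3)** The remaining features, if any, are at most polynomially many in $m$. They satisfy $Ee^{c|\tilde x_j|}\le C$ and $|E[d\tilde x_j1(a'z^*<1)]|\le\lambda-c$.

**(A4)** $g:=-E[(1-a'z^*)\,a]\ne0$.

Assumptions (A2) and (A3) say that $z^*$ is a nondegenerate population solution selecting exactly the features in $x$. Assumption (A4) says that it differs from the least squares fit on these features.

A fixed $\nu$ corresponds to $\lambda=0$, and then (A4) is automatic. Indeed, with $\ell=a'z^*$ we have $E[\ell\,1(\ell<1)]=0$, so:

$$g'z^*=E[\ell^21(\ell<1)]+E[(\ell^2-\ell)1(\ell>1)]>0. \tag{5}$$

For $v=(w,\gamma)$ near $z^*$, define a measure $\mu_v$ on the vectors $a$ with $a'v=1$. For each $d$, solve $x'w=\gamma+d$ for $x_1$ and use the measure $\rho_d(x)|w_1|^{-1}dx_2\cdots dx_{p-1}$. These measures are weakly continuous in $v$ and have a uniformly bounded exponential moment.

The risk $L(v):=E(1-a'v)_+$ has gradient $-E[a\,1(a'v<1)]$. Differentiating the integral over $x_1$ shows that its Hessian is $\int aa'd\mu_v$. Put:

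$$\mu:=\mu_{z^*},\qquad H:=\int aa'\,d\mu.$$

By (A2), a null vector of $H$ is proportional to both $(w^*,\gamma^*+1)$ and $(w^*,\gamma^*-1)$. So $H$ is positive definite.

Below, $a_i$, $F$ and $Q$ are restricted to $R^p$ by omitting the remaining features, whereas $z(t)$ still solves the full problem. Point $i$ is a *margin point* at $v$ if $r_i(v)=0$. We call $v$ a *vertex* if it has $p$ margin points.

**Proposition 3 Localization** *Let $0<\eta\le\|g\|/2$. For every sufficiently small closed cube $U$ centered at $z^*$, there are $\kappa>0$ and an event $\mathcal G$, with $P(\mathcal G^c)=O(m^{-q})$ for every $q$, on which the following hold.*

*(i) All $\|a_i\|\le\log^2m$, and $\|\nabla Q-g\|\le\eta$ on $U$.*

*(ii) For $0\le t\le\kappa m$, the classifier $z(t)$ gives zero weight to the remaining features and lies in the interior of $U$. All minimizers of $F+tg'z$ over $R^p$ also lie in the interior of $U$.*

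*(iii) Each $v\in U$ has at most $p$ margin points, and their vectors $a_i$ are linearly independent. It is a vertex if it minimizes $F$, or if it minimizes $F+tQ$ for two values of $t$, or $F+tg'z$ for two values of $t$.*

**Proof** We use polynomially many sample averages of variables with uniformly bounded moments of every order. Each is within any fixed tolerance of its mean with probability $1-O(m^{-q})$. Together with the tail bound in (A1), this gives (i).

The convex function $L+\lambda\|w\|_1$ has zero gradient and Hessian $H$ at $z^*$. So on the boundary of $U$ it exceeds its value at $z^*$ by a positive constant. The function $F/m$ approximates it uniformly on $U$, by a finite net and the Lipschitz bound $m^{-1}\sum\|a_i\|+O(1)$. For small $\kappa$, convexity places all the restricted minimizers in the interior of $U$.

Let $z$ be a restricted minimizer of $F+tQ$, with hinge subgradients $\xi_i$. It solves the full problem, and every solution gives zero weight to the remaining features, provided that for all $j$:

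$$\Big|\frac1m\sum_i d_i\tilde x_{ij}\Big(\xi_i+\frac tm r_i(z)\Big)\Big|<\frac1{\nu m}.$$

If $U$ has half-width $\varrho$, then $\xi_i=1(a_i'z^*<1)$ unless $|r_i(z^*)|\le\varrho\|a_i\|_1$. That event has probability tending to zero with $\varrho$. By (A3) and the Cauchy–Schwarz inequality, the left side is at most $\lambda-c/2$ for small $\varrho$ and $\kappa$. The right side tends to $\lambda$. This proves (ii).

Almost surely, any $p$ of the points $x_i$ are affinely independent. Since $w\ne0$ on $U$, a set of $p+1$ margin points would contain both labels. The determinant with rows $(x_i',1,d_i)$ would then vanish, which has probability zero.

In each of the three cases in (iii), $\partial F(v)$ meets the span of the margin vectors. For the last two cases this follows by subtracting the two optimality conditions. Hence this span contains $\sigma/\nu-\sum_{r_i(v)>0}a_i$. By (A2), we may include in $\mathcal G$ that some point has $r_i>0$ throughout $U$, so the sum is nonempty.

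Fix the labels and the two index sets, and vary one $x_i$ in the sum. The vector then has a density on a hyperplane of constant last coordinate. A span of fewer than $p$ vectors with last coordinates $\pm1$ meets that hyperplane in a null set. So there are almost surely $p$ margin points. □

In particular, (1) has a unique solution on $\mathcal G$. To a vertex $v\in U$ we attach the matrix $B$ whose columns are its margin vectors, in order of index, and the vector:

$$X:=\frac\sigma\nu-\sum_{r_i(v)>0}a_i\in\Lambda.$$

Then $\partial F(v)=X-BK$. Hence on $\mathcal G$, for $0\le t\le\kappa m$:

$$v=z(t)\iff X+t\nabla Q(v)\in BK. \tag{6}$$

Let $\mathcal I_m(\mathcal A)$ be the expected number of vertices in $U$ with $(B,X)\in\mathcal A$, and define:

$$\mathcal I(dB,dX):=\frac{|\det B|}{p!\,\det H}\,\mu^{\otimes p}(dB)\,\mathrm{vol}(dX).$$

**Proposition 4 Intensity of the Vertices** *For small $U$, we have $\int\psi\,d\mathcal I_m\to\int\psi\,d\mathcal I$ for every continuous $\psi$ of compact support. If each section $\mathcal A_B$ of a Borel set $\mathcal A$ lies in the ball $\|X\|\le m^{1/4}$, then:*

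$$\mathcal I_m(\mathcal A)\le C\sup_B e^{-c\|B\|}\mathrm{vol}(\mathcal A_B)+Ce^{-cm}. \tag{7}$$

**Proof** Fix the indices of the $p$ margin points, and replace their first coordinates by the variable $v$. This substitution is injective where $\det B\ne0$, and its Jacobian is $|\det B|/|w_1|^p$. Therefore:

$$\int\psi\,d\mathcal I_m=\binom mp\int_U\int|\det B|\;E\psi(B,X_v)\;\mu_v^{\otimes p}(dB)\,dv. \tag{8}$$

Here $X_v$ is $\sigma/\nu$ minus the sum of $m-p$ independent copies of $Y_v:=a\,1(a'v<1)$.

We need a local limit theorem on $\Lambda$ that is uniform in $v\in U$. The law of $Y_v$ has an atom $q_v\in(0,1)$ at zero and otherwise a bounded density, which is $L^1$-continuous in $v$. Its covariance $\Sigma_v$ is nonsingular. Write its characteristic function on $R^{p-1}\times[-\pi,\pi]$ as $\phi_v=q_v+\hat\rho_v$. The atom and the density together force $|\phi_v|<1$ away from the origin.

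By compactness and the Riemann–Lebesgue lemma, $|\phi_v|\le1-c$ outside a fixed neighborhood of the origin. Inside it, $|\phi_v(\xi)|\le e^{-c\|\xi\|^2}$. In a sum of $M$ copies, discard the event that fewer than two are nonzero, which has probability $O(e^{-cM})$. The remaining measure has transform:

$$\phi_v^M-q_v^M-Mq_v^{M-1}\hat\rho_v .$$

Inside the neighborhood this equals $\phi_v^M+O(e^{-cM})$. Outside, it is at most $M^2|\hat\rho_v|^2(1-c)^{M-2}$ in modulus, and $\int|\hat\rho_v|^2\le C$ by Plancherel's theorem. Fourier inversion now shows that the remaining measure has a density equal to:

$$M^{-p/2}\Big(\varphi_v\Big(\frac{\,\cdot-M\,EY_v}{\sqrt M}\Big)+o(1)\Big), \tag{9}$$

uniformly in the argument and in $v$. Here $\varphi_v$ is the $N(0,\Sigma_v)$ density.

Put $v=z^*+\zeta/\sqrt m$. By (A1) and (A2), $EX_v=m(\nabla L(v)-\nabla L(z^*))+O(1)$. So for fixed $\zeta$, (9) gives:

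$$m^{p/2}E\psi(B,X_v)\to\varphi_{z^*}(H\zeta)\int\psi(B,X)\,\mathrm{vol}(dX),$$

uniformly in $B$.

Next let $S\subset\Lambda$ lie in the ball of radius $m^{1/4}$, and let $\|\zeta\|\ge1$. Since $H$ is positive definite and $U$ is small, $X_v\in S$ forces one half of the sum to deviate from its mean by $c\sqrt m\|\zeta\|$. A moment bound gives this probability at most $C\|\zeta\|^{-p-1}$. The other half is independent and obeys (9). For $\|\zeta\|<1$ we use (9) directly. In both cases:

$$P(X_v\in S)\le Cm^{-p/2}(1+\|\zeta\|)^{-p-1}\mathrm{vol}(S)+Ce^{-cm}.$$

Inserting this in (8), with $dv=m^{-p/2}d\zeta$, proves (7). The same bound justifies dominated convergence in $\zeta$. The limit follows from $\int\varphi_{z^*}(H\zeta)\,d\zeta=1/\det H$. □

## 4. The Limit Law

The Cauchy–Binet formula gives $\int(\det B)^2d\mu^{\otimes p}=p!\det H$. From now on, in limit formulas, $B$ is a random matrix with law:

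$$\frac{(\det B)^2}{p!\,\det H}\,\mu^{\otimes p}(dB),\qquad\text{and}\qquad h:=B^{-1}g.$$

Let $b'$ be the last row of $B$, whose entries are $\pm1$. Let $\omega_\phi$ be the law on $K$ under which $u_1,\dots,u_{p-1}$ are independent and uniform, and $u_p$ is determined by $b'u\equiv\phi\pmod 1$. Any $p-1$ coordinates are then independent and uniform. The congruence comes from the unpenalized intercept $\gamma$.

**Proposition 5 Probability of Agreement** *Assume (A1)–(A4). Let $0\le s_m\to s$ and $t_m\to t$, with $s<t<\infty$. Then $P(z(s_m)=z(t_m))\to\Gamma(s,t)$, where:*

$$\Gamma(s,t)=E\,\omega_{sg_p}\{u:u+(t-s)h\in K\}=E\,\omega_{tg_p}\{u:u-(t-s)h\in K\}. \tag{10}$$

*Moreover, up to a set of probability $o(1)$, this event coincides with the event that $F+s_mg'z$ and $F+t_mg'z$ have a common minimizer.*

**Proof** Let $\mathcal A:=\{(B,X):X+sg,\ X+tg\in BK\}$. The map $(u_1,\dots,u_{p-1},b'u)\mapsto Bu$ preserves the last coordinate and has determinant $\pm\det B$. So the substitution $u=B^{-1}(X+sg)$ turns vol into $|\det B|\,\omega_{sg_p}$ on $K$. This gives the first expression in (10) for $\mathcal I(\mathcal A)$. The substitution $u=B^{-1}(X+tg)$ gives the second.

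Fix $\eta$ in Proposition 3 and put $\eta':=(t+1)\eta$. Let $\mathcal A^+$ be the closed set where both $X+sg$ and $X+tg$ are within distance $\eta'$ of $BK$. Let $\mathcal A^-$ be the open set where the closed $\eta'$-balls about both points lie in the interior of $BK$. Let $n^\pm$ count the vertices in $U$ belonging to $\mathcal A^\pm$.

By Proposition 3 and (6), on $\mathcal G$ and for large $m$, the indicators of both events in the statement lie between $n^-$ and $n^+$. Since $n^\pm\le m^p$, the event $\mathcal G^c$ contributes $o(1)$ to their means. On $\mathcal G$, the vertices of $\mathcal A^+$ with $\|B\|>R$ contribute at most $Ce^{-cR}+o(1)$, by (7). Proposition 4 therefore gives:

$$\liminf E[n^-1_{\mathcal G}]\ge\mathcal I(\mathcal A^-),\qquad\limsup E[n^+1_{\mathcal G}]\le\mathcal I(\mathcal A^+).$$

As $\eta\to0$ both bounds tend to $\mathcal I(\mathcal A)$, because $\omega_\phi$ gives no mass to a plane on which some $u_i$ is constant. □

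We can now state the main result.

**Proposition 6 Limit Law of the Exactness Threshold** *Assume (A1)–(A4). Given $B$, let $u$ have law $\omega_0$. Then:*

$$\frac{m\bar\epsilon}\nu\ \Rightarrow\ \tau:=\max\{t\ge0:u+th\in K\},$$

*and $0<\tau<\infty$ almost surely. For all $t>0$:*

$$1-t\sqrt{p\,H_{pp}\;g'H^{-1}g}\ \le\ P(\tau\ge t)\ \le\ e^{-t|g'z^*|/2}. \tag{11}$$

*Moreover, $P(\tau\ge t)$ is within $4\pi^{-p}$ of $G(t):=E\prod_i(1-t|h_i|)_+$.*

**Proof** We have $m\bar\epsilon/\nu\ge t$ exactly when $z(0)=z(t)$. So the convergence is Proposition 5 with $s=0$. The point $u$ is almost surely interior and $h\ne0$, so $0<\tau<\infty$.

Each $u_i$ is uniform, so $P(\tau<t)\le tE\|h\|_1$. By Cramer's rule, $h_i\det B$ is the determinant of $B$ with column $i$ replaced by $g$. By Cauchy–Binet, its square integrates over the other columns to $(p-1)!\det H\;g'H^{-1}g$. The total mass of $\mu$ is $H_{pp}$. Hence $E\|h\|^2\le H_{pp}\,g'H^{-1}g$, which proves the lower bound.

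For the upper bound, ignore the coordinate with the smallest $|h_i|$. The others are independent, so $P(\tau\ge t\mid B)\le e^{-t\|h\|_1/2}$. Since $B'z^*=e$, we have $\|h\|_1\ge|e'h|=|g'z^*|$.

Finally, the $\omega_\phi$-measure of a box $\prod I_j\subset K$ is a convolution of $p\ge2$ indicator functions on the circle. Its Fourier series is:

$$\omega_\phi\Big(\prod_jI_j\Big)=\sum_{k\in\mathbb Z}e^{-2\pi\mathrm ik\phi}\prod_j\int_{I_j}e^{2\pi\mathrm ikb_ju}\,du. \tag{12}$$

The term $k=0$ is the volume of the box. For $k\ne0$, each factor has modulus at most $1/(\pi|k|)$, and these terms sum to at most $4\pi^{-p}$. □

Thus, for fixed $\nu$, any fixed $\epsilon$ is inexact with probability tending to one. In the other direction, (11) shows that

$$\epsilon=\frac{\alpha\,\nu}{m\sqrt{p\,H_{pp}\,g'H^{-1}g}}$$

is exact with asymptotic probability at least $1-\alpha$. No exact choice avoids the following cost.

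**Proposition 7 Newton Iterations at an Exact Parameter** *Assume (A1)–(A4). There are random variables $Z_m\Rightarrow\sqrt{P(a'z^*<1)}/(4\tau)>0$ with the following property. For every $\epsilon\le\bar\epsilon$ and $\delta>0$, no iterate of (4) with $u^0=0$ and $i<\delta mZ_m$ yields through (3) the exact solution $(z(0),r(z(0))_+)$.*

**Proof** Let $k$ be the number of positive $r_i(z(0))$. The cube in Proposition 3 can be arbitrarily small, so $k/m\to P(a'z^*<1)$ in probability. Take $Z_m:=\sqrt{k/m}/(4\bar t)$ and apply Propositions 2 and 6. □

For Gaussian classes the law of $\tau$ has a closed form in high dimension. Here the limit in $p$ is taken after the limit in $m$.

**Proposition 8 Gaussian Classes** *Let $\nu$ be fixed, let the labels be equally likely, and let all the features be $x\sim N(d\bar x,I_{p-1})$, where $\bar x$ has no zero component. Then (A1)–(A4) hold, $g_p=0$, and $\kappa_0:=g'z^*>0$ depends only on $\|\bar x\|$. As $p\to\infty$ with $\|\bar x\|$ fixed:*

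$$\kappa_0\sqrt{2p/\pi}\;\tau\ \Rightarrow\ \mathcal E\,\chi_3,$$

*where $\mathcal E$ is standard exponential and $\chi_3$ is the length of an independent standard normal vector in $R^3$.*

**Proof** For $\xi\sim N(\|\bar x\|,1)$, the equation $E[\xi\,1(\xi<c_0)]=0$ has one positive root $c_0$. Then $z^*=(\bar x/(c_0\|\bar x\|),0)$ satisfies (A2). By symmetry $g$ is parallel to $z^*$, and $\kappa_0>0$ by (5).

Rotate $\bar x$ onto the first axis. Under the normalized measure $\mu^{\otimes p}$, the first row of $B$ is $c_0e'$ and the last row $b'$ consists of random signs. The middle rows form an independent standard Gaussian matrix $\Xi$. The equation $Bh=g$ becomes $e'h=\kappa_0$, $b'h=0$, $\Xi h=0$.

Represent the kernel of $\Xi$ by the orthonormal basis $O=W(W'W)^{-1/2}$, with $W$ a standard Gaussian $p\times2$ matrix. The kernel is independent of $\Xi\Xi'$. Let $\beta_0$ be the distance from $O'e$ to the line through $O'b$. Then:

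$$\|h\|=\kappa_0/\beta_0,\qquad(\det B)^2=c_0^2\det(\Xi\Xi')\,\beta_0^2\,\|O'b\|^2 .$$

As $p\to\infty$, the vectors $O'e$ and $O'b$ converge to independent standard normal vectors in $R^2$, with bounded moments of each order. So $\beta_0\Rightarrow|N(0,1)|$ before weighting by $(\det B)^2$, and $\beta_0\Rightarrow\chi_3$ after it.

Uniformly over unit vectors $y\in R^2$, we have $\|Oy\|_1/\sqrt{2p/\pi}\to1$ and $\|Oy\|_\infty\to0$ in probability. This persists after weighting, by uniform integrability. Hence $G\big(t/(\kappa_0\sqrt{2p/\pi})\big)\to Ee^{-t/\chi_3}$, and Proposition 6 completes the proof. □

In this example the square root in (11) equals $\kappa_0\sqrt p$. So the lower bound in (11) has the correct order in $p$.

## 5. Reliability of the Comparison Rule

We now examine the practical rule for choosing $\epsilon$.

**Algorithm 9 Comparison Rule** *Choose $\theta\in(0,\frac12]$ and $\epsilon_0>0$, and put $\epsilon_j:=\theta^j\epsilon_0$. For $j=0,\dots,m-1$:*

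*(I) Minimize (2) at $\epsilon_j$ and at $\epsilon_{j+1}$, and form the two classifiers (3).*

*(II) If they agree, return that classifier and stop.*

An agreement is *false* if the common classifier does not solve (1). Let $N$ count the false agreements over all $j<m$, as if the rule did not stop. By Proposition 1, the rule returns an inexact classifier exactly when $N\ge1$.

We assume that the rule starts at a small value that lies above the threshold scale:

$$\epsilon_0\le\kappa\nu,\qquad m\epsilon_0/\nu\to\infty, \tag{13}$$

with $\kappa$ from Proposition 3 for $\eta=\|g\|/2$. For fixed $\nu$, any sufficiently small constant $\epsilon_0$ qualifies. We call the distribution *balanced* if $g_p=0$. This holds, for example, if $(x,d)$ and $(-x,-d)$ have the same law.

**Proposition 10 Expected Number of False Agreements** *Assume (A1)–(A4) and (13). Put $\beta:=0$ in the balanced case. Otherwise assume $p\ge3$ and put $\beta:=7p\,\pi^{1-p}$.*

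*(a) If $\theta=\frac12$, then $\limsup|EN-1|\le\beta$.*

*(b) If $\epsilon_0$ is multiplied by $\theta^V$, with $V$ uniform on $[0,1]$ and independent of the data, then:*

$$\limsup\Big|\frac{EN}{c_\theta}-1\Big|\le\beta,\qquad c_\theta:=\frac{\ln(1-\theta)}{\ln\theta}.$$

**Proof** Let $D_m(t)$ be the probability that $z(t)=z(\theta t)\ne z(0)$. By Propositions 1 and 5, uniformly on compact subsets of $(0,\infty)$:

$$D_m(t)\to D(t):=\Gamma(\theta t,t)-\Gamma(0,t).$$

We claim that, uniformly for $0<t\le\kappa m$:

$$D_m(t)\le C\min(t,e^{-ct})+O(m^{-2}). \tag{14}$$

Work on $\mathcal G$. An agreement occurs at a vertex, and (6) gives $(1-\theta)t\|g\|/2\le\sqrt p\,\|B\|$. So $ct\le\|B\|\le\sqrt p\log^2m$ and $\|X\|\le C\|B\|$. The bound $Ce^{-ct}$ follows from (7).

A false agreement also requires $z(t)\ne z(0)$. At the vertex $z(0)$, some coordinate of $B^{-1}X\in K$ must then be within $2t\|g\|\|B^{-1}\|$ of $0$ or $1$. The set of such $X$ has volume at most $Ct|\det B|\,\|B^{-1}\|\le Ct\|B\|^{p-1}$. The bound $Ct$ follows from (7), which proves (14).

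Put $t_j:=\theta^jm\epsilon_0/\nu$ for $j\in\mathbb Z$. By (13) and (14):

$$EN=\sum_{j\in\mathbb Z}D(t_j)+o(1),$$

uniformly in $V$. In case (b), averaging the sum over $V$ gives $\frac1{\ln(1/\theta)}\int_0^\infty D(t)\frac{dt}t$.

In the balanced case, (10) gives $\Gamma(s,t)=P(\tau\ge t-s)$. Hence:

$$D(t)=P\Big(\tau<t\le\frac\tau{1-\theta}\Big). \tag{15}$$

For $\theta=\frac12$, exactly one $t_j$ lies in $(\tau,2\tau]$, whatever the value of $\tau$. For general $\theta$, the interval in (15) has logarithmic length $-\ln(1-\theta)$. This proves both statements with $\beta=0$.

In general, put $K_s:=\{u\in K:u-sh\in K\}$. By (10):

$$D(t)=E\big[\omega_{tg_p}(K_{(1-\theta)t})-\omega_{tg_p}(K_t)\big].$$

Expand both boxes by (12). The terms with $k=0$ give $G((1-\theta)t)-G(t)$. This has the form (15), with the exit time of a uniform point of $K$ in place of $\tau$. So it contributes $1$ in case (a) and $c_\theta$ in case (b).

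For $k\ne0$, corresponding factors of the two products differ by at most $\theta t|h_j|$. Both products vanish when $y:=t\|h\|_\infty\ge2$. Since $\sum_{k\ne0}|k|^{1-p}<3.5$, these terms contribute at most:

$$3.5\,p\,\pi^{1-p}\,\theta\,E[y\,1(y<2)].$$

Over a halving grid, $\sum y\,1(y<2)<4$, which proves (a). For (b), use $\int_0^2dy=2$ and $\theta\le-\ln(1-\theta)$. □

The leading constants depend neither on the distribution nor on $\nu$. For instance, $c_{1/2}=1$, $c_{1/4}\approx0.208$ and $c_{1/10}\approx0.046$. With ten selected features, $\beta<0.001$. Since $P(N\ge1)\le EN$, a large reduction factor with a random start makes an error unlikely.

A mean of one could come from rare samples with many false agreements. We exclude this in the balanced case, using a covering argument in the style of F. Riesz's rising sun lemma.

**Proposition 11 Failure Probability of Halving** *Assume (A1)–(A4), (13) and $g_p=0$, and let $\theta=\frac12$. Then $\liminf P(N\ge1)\ge3/10$.*

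**Proof** Fix a small cube $U$ as in Proposition 3. Let $\mathcal Z$ be the finite set of kinks of the concave piecewise-linear function $s\mapsto\min_U(F+sg'z)$, $s\in R$. An interval $(s,t)$ misses $\mathcal Z$ exactly when the problems at $s$ and $t$ have a common minimizer.

We first show that $\mathcal Z$ is asymptotically stationary. Consider the points of class $+1$ that have $r_i>0$ throughout $U$. By (A2), their number tends to infinity in probability. Condition on their indices and on all other points. They enter $F$ on $U$ only through a constant and the linear term $-\Theta'z$, where $\Theta$ is the sum of their $a_i$.

The last coordinate of $\Theta$ is now fixed. The others form a sum of independent, identically distributed vectors with a density and finite covariance. Such a sum, once standardized, converges to the normal law in total variation (Prokhorov, 1952; Bally and Caramellino, 2016). Since $g_p=0$, the laws of $\Theta$ and $\Theta-sg$ are at total variation distance $o(1)$ for each fixed $s$. Replacing $\Theta$ by $\Theta-sg$ replaces $\mathcal Z$ by $\mathcal Z-s$. So the laws of $\mathcal Z$ and $\mathcal Z-s$ are also at distance $o(1)$.

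Fix a large $R$. Let $\mathcal W$ be the set of $s$ for which some grid value $t=t_j\in[1/R,R]$ satisfies:

$$\mathcal Z\cap(s+t,s+2t)=\emptyset,\qquad\mathcal Z\cap(s,s+t]\ne\emptyset.$$

Boundedly many grid values are involved. So the last assertion of Proposition 5 gives $P(N\ge1)\ge P(0\in\mathcal W)-o(1)$.

Call $s$ *regular* if $s\in(k_1,k_2]$, where $k_1,k_2$ are consecutive kinks with $\ell:=k_2-k_1\in[4/R,R]$. Choose the grid value $t$ with $t\le\ell<2t$. Using the grid values $t/2$ and $t$ in turn, we find:

$$[k_1-t/2,\ k_1)\ \cup\ [k_1-t,\ k_2-2t]\ \subset\ \mathcal W.$$

There are two cases.

- If $\ell\le7t/6$, put $s^-:=k_1-t/2$. Then $\mathcal W\cap(s^-,s)$ has length at least $t/2\ge\frac3{10}(t/2+\ell)$.
- If $\ell>7t/6$, put $s^-:=k_1-t$. Then $\mathcal W\cap(s^-,s)$ has length at least $\min(\ell-t/2,\,t)\ge\frac3{10}(t+\ell)$.

In both cases $\mathcal W$ fills at least $3/10$ of $(s^-,s]$, and $1/R\le s-s^-\le2R$.

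Fix $T>0$. Take the largest regular $s\in[0,T]$, then the largest regular point of $[0,s^-]$, and so on. The resulting intervals $(s^-,s]$ are disjoint, lie in $[-2R,T]$, and cover the regular points of $[0,T]$. Taking expectations and using asymptotic stationarity, we obtain:

$$(T+2R)\,P(0\in\mathcal W)\ge\tfrac3{10}\,T\,P(0\text{ is regular})-o(1).$$

The point $0$ is regular if $\mathcal Z$ misses $(-2/R,2/R)$ and meets both $(-R/2,0)$ and $(0,R/2)$. By stationarity and Proposition 5, this has probability at least:

$$P(\tau\ge4/R)-2P(\tau\ge R/2)-o(1).$$

Let $m$, then $T$, and then $R$ tend to infinity. □

## 6. Conclusion and Outlook

Under (A1)–(A4), the exact range of the penalty parameter shrinks like $\nu/m$, and its endpoint has an explicit limit law. Within that range, the Newton method with a fixed Hessian shift, started from zero, needs a number of iterations at least of order $m$. Just above it, the classifier rests on inexact vertices long enough to mislead the comparison rule. These findings concern exactness only. The inexact classifiers remain close to $z^*$, and we do not claim that they predict less well.

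We have not treated nonlinear kernels, or a number of selected features that grows with $m$, and we report no experiments. The bound $3/10$ is proved only for balanced distributions and is not claimed to be sharp. Removing the balance condition, and finding the law of $\bar\epsilon$ when $p$ is proportional to $m$, are natural next problems.
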